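# On the Quadrature Error and the Optimal Kernel for Grid-Based Evaluation of the Entropy Index

Claude

*Autonomous unpublished manuscript*

## Abstract

In projection pursuit, the entropy of a kernel density estimate is computed by applying the trapezoidal rule to its values on a grid. We ask which kernel makes this quadrature converge fastest. We consider the periodic estimates used by FFT-based algorithms, with exact grid values and continuous, symmetric, non-negative kernels of unit variance. The error is measured in the worst case over all samples. For bandwidth $h$ and grid spacing $\delta\le h$, the hyperbolic secant kernel has error at most $e^{-2\pi h/\delta}$ times a logarithmic factor. It is the only kernel that attains this exponent on all sufficiently long intervals, and we determine the corresponding exponent for every other kernel. When the interval is long compared with $h$, but subexponential in $h/\delta$, no kernel combined with any fixed rule with the same number of nodes improves the exponent. The usual Gaussian kernel is asymptotically much slower. Its error is asymptotic to $\sqrt2\,\pi^{5/2}L^{-5}e^{-3L^2/2}$, with $L=(\pi^2h/\delta)^{1/3}\to\infty$, provided that the interval is long compared with $Lh$ and at most exponentially long in $h/\delta$. Consequences for gradients and for multivariate projections are given.

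## 1 Introduction

The entropy index of Jones and Sibson ([10]) is usually evaluated in two steps. A kernel density estimate is first tabulated on a regular grid, for example by the FFT algorithm of Silverman ([14]), and a quadrature rule is then applied to the table. The error in the first step has been analyzed by Jones and Lotwick ([9]), Hall and Wand ([7]) and Natarajan ([12]). The last of these reduces that error by higher-order finite elements, and recommends the Gaussian kernel when many derivatives are needed. For the second step it uses the trapezoidal rule, reporting that 256 points were ample for one data set. The error in this second step, which remains even if the table is exact, is the subject of the present paper.

For a sample $\{X_i\}_{i=1}^N$, let

$$g(x)=\frac1{Nh}\sum_{i=1}^N K\Big(\frac{x-X_i}{h}\Big),\qquad S=-\int g\log g\,dx. \tag{1}$$

Throughout, a *kernel* is a continuous, even function with

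$$0\le K(x)\le \frac{C_K}{1+x^2},\qquad \int K\,dx=\int x^2K\,dx=1. \tag{2}$$

Fixing the variance gives all kernels the same leading smoothing bias. We write $\widetilde K(s)=\int e^{isx}K(x)\,dx$.

The trapezoidal rule converges geometrically for a periodic integrand that is analytic in a strip (see Trefethen and Weideman [16]). A Gaussian estimate is entire, so one might expect this kernel to be ideal. However, $g\log g$ is singular at the complex zeros of $g$, and a gap in the data brings these zeros close to the real axis. What matters is therefore the width of the strip in which *no* estimate formed from $K$ can vanish.

Our results concern the worst-case error over all samples, for the periodic problem defined in Section 2.

1. The hyperbolic secant kernel
$$K(x)=\tfrac12\operatorname{sech}(\pi x/2),\qquad \widetilde K(s)=\operatorname{sech}s, \tag{3}$$
has error at most $e^{-2\pi h/\delta}$ times an explicit logarithmic factor. For long but subexponential intervals this exponent is the best possible, even if the kernel, the nodes and the weights are redesigned for each grid size (Theorem 3.3).
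2. The largest exponent that a fixed kernel guarantees on all sufficiently long intervals is $2\pi a(K)h/\delta$, where $a(K)$ is the largest $a$ for which $\widetilde K(s)\cosh as$ is a characteristic function. We have $a(K)\le1$, with equality only for (3) (Theorem 3.4).
3. The Gaussian kernel has $a(K)=0$. For the interval lengths stated in the abstract, we find its error exactly to leading order, including the constant (Theorem 4.5).

In these regimes, accuracy $\epsilon$ requires asymptotically $(2\pi)^{-1}\log(1/\epsilon)$ grid points per bandwidth with the kernel (3), and $\pi^{-2}(\frac23\log(1/\epsilon))^{3/2}$ with the Gaussian kernel.

The numerical evaluation of Gaussian mixture entropy has a separate literature. It includes Taylor and polynomial approximations (Huber et al. [8], Dahlke and Pacheco [1], Joudeh and Škorić [11]), bounds for well-separated components (Furuya et al. [2]), Monte Carlo integration (Goldfeld et al. [3]), and Gauss–Hermite quadrature (Shim [13]). There the mixture is given, and the choice of kernel does not arise. Hall ([5]) and Hall and Morton ([6]) showed that the tails of the kernel affect the *statistical* behavior of logarithmic functionals, which is a different phenomenon. We know of no earlier optimization of the kernel for this quadrature, and of no earlier sharp worst-case formula in the Gaussian case. The function (3) is the classical Poisson kernel of a strip (Widder [17]), and that fact underlies Section 3.

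## 2 Discretization and Notation

We measure lengths in units of the bandwidth, so that $h=1$. This changes $S$ by the constant $\log h$, which can be restored exactly after the quadrature. As in the FFT-based algorithms, the estimate is made periodic on an interval of length $P$ carrying $M$ grid points. We assume throughout that

$$P\ge2\pi,\qquad \delta=P/M\le1,\qquad\text{and we put}\quad \omega=2\pi/\delta. \tag{4}$$

Let $K_P(x)=\sum_{n\in\mathbb Z}K(x+nP)$. For a probability measure $\mu$ on $\mathbb R/P\mathbb Z$, set $g=K_P*\mu$ and $f=g\log g$, with $0\log0=0$. The entropy, its discretization and the worst-case error are

$$S=-\int_0^Pf\,dx,\qquad S_M=-\delta\sum_{k=0}^{M-1}f(k\delta),\qquad \mathcal E=\sup_\mu|S_M-S|. \tag{5}$$

Both $S$ and $S_M$ are weakly continuous in $\mu$. Hence $\mathcal E$ is also the supremum over all finite samples. By Jensen's inequality, $S\le\log P$.

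For the frequencies $s_n=2\pi n/P$, among which $\omega=s_M$, denote

$$F(s)=\int_0^Pf(x)e^{isx}dx,\qquad \Phi(s)=\sup_\mu|F(s)|. \tag{6}$$

Consider any rule with nodes $\xi_k$ and real weights $w_k$ summing to $P$. If $\mu$ is translated by $t$, the error of the rule is a continuous function of $t$ with Fourier series

$$\sum_kw_kf(\xi_k-t)-\int_0^Pf\,dx\ \sim\ \sum_{n\ne0}\hat w_nF(s_n)e^{is_nt},\qquad \hat w_n=\frac1P\sum_kw_ke^{-is_n\xi_k}. \tag{7}$$

For the trapezoidal rule, $\hat w_n=1$ when $M$ divides $n$, and $\hat w_n=0$ otherwise. A Fourier coefficient is bounded by the supremum of the function, and the terms $n=\pm M$ together have maximum $2|F(\omega)|$ over $t$. This gives the following lemma.

**Lemma 2.1** *For every kernel, $\Phi(\omega)\le\mathcal E$ and $|\mathcal E-2\Phi(\omega)|\le2\sum_{k\ge2}\Phi(k\omega)$.*

Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

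## 3 Analysis of Quadrature Errors for General Kernels

Let $H_a(x)=(2a)^{-1}\operatorname{sech}(\pi x/2a)$. This density has characteristic function $\operatorname{sech}as$ and variance $a^2$. For $a>0$, the function $\widetilde K(s)\cosh as$ is therefore a characteristic function precisely when

$$K=H_a*\nu \tag{8}$$

for a symmetric probability measure $\nu$. In that case $1=a^2+\operatorname{Var}\nu$, so $a\le1$, and $a=1$ only when $K=H_1$. By Lévy's continuity theorem there is a largest $a\ge0$ for which $\widetilde K(s)\cosh as$ is a characteristic function. We denote it by $a(K)$.

We begin with an upper bound, using the positivity argument familiar from Zygmund's $L\log L$ theorem for conjugate functions ([18], Chapter VII).

**Lemma 3.1** *If (8) holds and $a\omega\ge2\pi$, then $\mathcal E\le11\log(P\omega^2)\,e^{-a\omega}$.*

*Proof.* Replacing $\mu$ by $\nu*\mu$, we may suppose that $g$ is formed with $H_a$. For real $\xi$ and $|\theta|<\pi/2$, we have $\operatorname{Re}\cosh(\xi+i\theta)=\cosh\xi\cos\theta>0$. Also, the periodization of the unimodal density $H_a$ is at most $1/(2a)+1/P$. Hence $g$ is analytic for $|y|<a$, with

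$$\operatorname{Re}g(x+iy)>0,\qquad |g(x+iy)|\le\frac{1/(2a)+1/P}{\cos(\pi y/2a)}. \tag{9}$$

Thus $f$ is analytic in the same strip, with the principal logarithm.

Let $s=k\omega$ with $k\ge1$, and take $y=a-1/s$. Then $\cos(\pi y/2a)\ge1/(as)$, so $|g|\le s$ on the line at height $y$. Shifting the contour to the heights $\pm y$ gives

$$F(s)\cosh sy=\int_0^P\operatorname{Re}f(x+iy)\,e^{isx}dx.$$

The same shift shows that $\operatorname{Re}g$ and $\operatorname{Re}f$ have integrals $1$ and $-S$ along this line. On the line, the function

$$p=(\log s)\operatorname{Re}g-\operatorname{Re}f=\operatorname{Re}g\,\log\frac{s}{|g|}+\operatorname{Im}g\,\arg g$$

is non-negative, with integral $\log s+S\le\log(Ps)$. Since $|\operatorname{Re}f|\le(\log s)\operatorname{Re}g+p$, we get $|F(s)|\cosh sy\le\log(Ps^2)$. Therefore

$$\Phi(s)\le2e\log(Ps^2)\,e^{-as}.$$

Finally, $\log(Pk^2\omega^2)\le k\log(P\omega^2)$. Summing over $k$ in Lemma 2.1 gives the constant $4e(1-e^{-2\pi})^{-2}<11$. ∎

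The lower bound uses one test measure, which is the same for all kernels.

**Lemma 3.2** *Let $d\mu=P^{-1}(1-\cos s_1x)\,dx$. For every kernel and every $1\le n\le M$,*

$$F(s_n)\ge M^{-3}\exp\{-\omega(1+2\pi^2/P^2)\}. \tag{10}$$

*Proof.* Put $s=s_1\le1$ and $r=\widetilde K(s)$. By (2), $1-s^2/2\le r<1$. Write $r=\operatorname{sech}\tau$ with $\tau>0$, and $q=e^{-\tau}$. We have

$$(1-s^2/2)\cosh(s+s^3/2)\ge(1-s^2/2)(1+s^2/2+s^4/2)\ge1.$$

It follows that $\tau\le s+s^3/2$, and so $M\tau\le\omega(1+2\pi^2/P^2)$.

Now $g=P^{-1}(1-r\cos sx)$, and

$$1-r\cos\theta=\frac{|1-qe^{i\theta}|^2}{1+q^2},\qquad \log(1-r\cos\theta)=-\log(1+q^2)-\sum_{n\ne0}\frac{q^{|n|}}{|n|}e^{in\theta}.$$

Multiplying the two series gives, for $n\ge2$,

$$F(s_n)=-\frac{q^n}{n}+\frac r2\Big(\frac{q^{n-1}}{n-1}+\frac{q^{n+1}}{n+1}\Big)=\frac{1+n\tanh\tau}{n(n^2-1)}\,e^{-n\tau}. \tag{11}$$

This is at least $M^{-3}e^{-M\tau}$ when $n\le M$. For $n=1$, the same multiplication gives

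$$F(s_1)=\frac r2\Big(\log P-1+\log(1+q^2)-\frac{q^2}2\Big)\ge\frac{\log2\pi-1}{4}>M^{-3}.\qquad ∎$$

These two lemmas lead to the first main result.

**Theorem 3.3** *Assume (4). For the hyperbolic secant kernel (3),*

$$\mathcal E\le11\log(P\omega^2)\,e^{-\omega}. \tag{12}$$

*For any kernel, and any rule with $M$ nodes and real weights summing to $P$ that is chosen independently of the sample, the worst-case error is at least*

$$\tfrac12M^{-4}\exp\{-\omega(1+2\pi^2/P^2)\}. \tag{13}$$

*In particular, if $P\to\infty$ and $\log M=o(\omega)$, the infimum of the worst-case error over all such kernels and rules is $e^{-(1+o(1))\omega}$. This rate is attained by (3) with the trapezoidal rule.*

*Proof.* The bound (12) is Lemma 3.1 with $a=1$. For (13), we use the standard device of a non-negative polynomial vanishing at the nodes,

$$\prod_k|e^{is_1x}-e^{is_1\xi_k}|^2=\sum_{|n|\le M}p_ne^{-is_nx}.$$

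Here $p_0>0$ and $|p_n|\le p_0$. Applying the rule gives $0=p_0+\sum_{0<|n|\le M}p_n\hat w_n$. Since $|\hat w_{-n}|=|\hat w_n|$, we have $|\hat w_n|\ge1/(2M)$ for some $1\le n\le M$. By (7), some translate of the measure in Lemma 3.2 has error at least $|\hat w_n|F(s_n)$, which proves (13). The last assertion follows by comparing (12) and (13). ∎

We next consider a fixed kernel and the trapezoidal rule. The geometric rate that the kernel guarantees for every interval length is

$$\lambda(K)=\inf_{P\ge2\pi}\ \liminf_{M\to\infty}\ \frac1\omega\log\frac1{\mathcal E}. \tag{14}$$

**Theorem 3.4** *For every kernel, $\lambda(K)=a(K)$. Consequently $\lambda(K)\le1$, with equality if and only if $K$ is the hyperbolic secant kernel (3).*

*Proof.* For fixed $P$, the error $\mathcal E$ is bounded in $M$, so $\lambda(K)\ge0$. Lemma 3.1 then gives $\lambda(K)\ge a(K)$.

For the converse, let $0<a<\lambda(K)$ and fix $P\ge2\pi$. By Lemma 2.1, $\Phi(s_n)=O(e^{-as_n})$. Hence, for every $\mu$, the function $g\log g$ extends analytically to the strip $|\operatorname{Im}z|<a$. Repeating $\mu$ twice, with half the mass, on an interval of length $2P$ produces the estimate $g/2$. Thus $(g/2)\log(g/2)$ extends as well, and so does

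$$g=\frac{g\log g-g\log(g/2)}{\log2}.$$

On a real interval where $g>0$ we have $(f/g)'=g'/g$. This identity between meromorphic functions persists throughout the strip. The left side has no residues, whereas the right side has a nonzero residue at each zero of $g$. Hence $g$ has no zeros in the strip.

Taking a point mass for $\mu$ shows that $K_P$ is analytic in the strip. It is even, and real on the real axis. For the two-point sample $\{x,-x\}$, we therefore have

$$g(iy)=\tfrac12\big(K_P(iy-x)+K_P(iy+x)\big)=\operatorname{Re}K_P(x+iy).$$

Thus $\operatorname{Re}K_P$ never vanishes in the strip, and so it is positive there.

For $0<y<a$, the positive function $x\mapsto\operatorname{Re}K_P(x+iy)$ has Fourier coefficients $\widetilde K(s_n)\cosh ys_n$. Hence $\widetilde K(s)\cosh ys$ is positive definite on the lattice $(2\pi/P)\mathbb Z$. Letting $P\to\infty$ and using continuity, it is positive definite on $\mathbb R$. Bochner's theorem gives $y\le a(K)$, and therefore $\lambda(K)\le a(K)$. ∎

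The representation (8) forces $K(x)$ to be at least a positive multiple of $e^{-\pi|x|/2a}$. Thus $\lambda(K)=0$ for the Gaussian kernel and for every compactly supported kernel. For the logistic kernel, $\widetilde K(s)=\sqrt3s/\sinh\sqrt3s$, and the tail bound gives $a(K)\le\sqrt3/2$. Equality holds, because $\widetilde K(s)\cosh(\sqrt3s/2)=\widetilde K(s/2)$.

The optimal kernel is unchanged if each kernel is given its own asymptotically optimal bandwidth for the mean integrated square error. That bandwidth is proportional to $(\int K^2)^{1/5}$, and (8) implies $\int K^2\le\int H_a^2=1/(\pi a)$. The exponent is then proportional to $a(\int K^2)^{1/5}\le a^{4/5}\pi^{-1/5}$, which is again maximized only by (3).

## 4 Analysis of Quadrature Errors for the Gaussian Kernel

Now let $K=\varphi$ be the standard Gaussian density, and denote

$$L=(\pi\omega/2)^{1/3},\qquad \Lambda=\Lambda(\omega)=\frac{\pi^3}{\sqrt{2\pi}}\,L^{-5}e^{-3L^2/2}. \tag{15}$$

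The scale $L$ has a simple origin. Two observations at distance $2\ell$ produce a zero of $g$ at height $\pi/2\ell$ above their midpoint, where the density has size $e^{-\ell^2/2}$. Its contribution to $F(\omega)$ has exponent $-(\ell^2/2+L^3/\ell)$, and

$$\frac{\ell^2}2+\frac{L^3}\ell=\frac{3L^2}2+\frac{(\ell-L)^2(\ell+2L)}{2\ell}. \tag{16}$$

We must show that no configuration does asymptotically worse than a succession of gaps of length $2L$.

Regard $\mu$ as a $P$-periodic measure on $\mathbb R$, so that $g(z)=\int_{\mathbb R}\varphi(z-t)\,d\mu(t)$. For real $x$, define

$$m(x)=\int_{\mathbb R}\frac{d\mu(t)}{1+(x-t)^2},\qquad A(x)=\log\frac{m(x)}{g(x)}.$$

The following facts are immediate:

$$\int_0^Pm\,dx=\pi,\qquad A(x)\ge\log2,\qquad |g(x+iy)|\le e^{y^2/2}g(x),\qquad m(x')\le3m(x)\ \text{ for }|x-x'|\le1. \tag{17}$$

We divide $[0,P)$ into intervals $I$ with lengths between $1/4$ and $1/2$. Then $m(x)\le C\int_Im$ for $x$ in the closure of $I$.

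**Lemma 4.1** *For real $x$, the disc $|z-x|\le1$ contains at most $CA(x)$ zeros of $g$. The area integral of $|g'/g|$ over this disc is also at most $CA(x)$.*

*Proof.* By (17), $|g(z)/g(x)|\le e^{CA(x)}$ for $|z-x|\le4$. Jensen's formula shows that there are at most $CA(x)$ zeros $z_j$ in $|z-x|\le2$. Landau's lemma ([15], §3.9, Lemma $\alpha$) states that, under this growth bound,

$$\Big|\frac{g'}{g}(z)-\sum_{|z_j-x|\le2}\frac1{z-z_j}\Big|\le CA(x)\qquad\text{for }|z-x|\le1.$$

Each term of the sum has bounded area integral over the disc. ∎

**Lemma 4.2** *Let $z_j=x_j+iy_j$ be the zeros of $g$ with $0\le x_j<P$ and $0<y_j<1/4$, counted with multiplicity. Then, uniformly in $\mu$,*

$$F(\omega)=\sum_jc_j+O(e^{-\omega/4}\log P),\qquad c_j=2\pi i\int_{z_j}^{x_j+i/4}g(z)e^{i\omega z}dz. \tag{18}$$

*Proof.* Cut the strip $0\le y\le1/4$ vertically upward from each zero, and continue $\log g$ vertically from the real axis. This continuation is periodic, and each zero contributes a jump $2\pi i$ across its cut. Moving the contour to the top of the strip gives the terms $c_j$, together with an integral along $y=1/4$. By (17), that integral is at most

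$$Ce^{-\omega/4}\int_0^Pg(x)\Big(|\log g(x)|+\int_0^{1/4}\Big|\frac{g'}g(x+iy)\Big|\,dy\Big)dx.$$

Since $g\le\varphi(0)+1/P<1$ on the real axis, the first term in the bracket contributes $S\le\log P$. For the second, let $x^*$ maximize $g$ on the closure of $I$. By Lemma 4.1, the contribution of $I$ is at most

$$Cg(x^*)A(x^*)=Cm(x^*)A(x^*)e^{-A(x^*)}\le C\int_Im.$$

These bounds sum to a constant. ∎

Next consider one such zero $x+iy$, with contribution $c_j$, and put

$$\ell=\frac\pi{2y},\qquad v(t)=\frac{t^2-\ell^2}2,\qquad \psi_\ell=(1+v)e^{-v},\qquad W=\int_{\mathbb R}\psi_\ell(t-x)\,d\mu(t).$$

Note that $\psi_\ell\le1$ and $\omega y=L^3/\ell$. Let $T$ be a random variable with law $\varphi(t)\,d\mu(x+t)/g(x)$. Then

$$g(x+\zeta)=g(x)\,e^{-\zeta^2/2}\,E\,e^{\zeta T}. \tag{19}$$

**Lemma 4.3** *With this notation,*

$$g(x)\le\varphi(\ell)W\le C\ell^2\varphi(\ell)m(x),\qquad |c_j|\le\frac{2\pi e^{y^2/2}(\ell+1)}{(\omega-1)^2}\,\varphi(\ell)\,e^{-L^3/\ell}\,W. \tag{20}$$

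*Proof.* By (19), $E\cos yT=0$. The inequality $\cos u\ge\pi/4-u^2/\pi$ holds for all real $u$, since the difference is even and is minimized for $u\ge0$ at $u=\pi/2$, where it vanishes. It follows that $ET^2\ge\ell^2$, that is, $Ev(T)\ge0$. (This is a form of the classical Mandelstam–Tamm bound on the first zero of a characteristic function.)

Since $\varphi=\varphi(\ell)e^{-v}$, we have $\varphi(\ell)W=g(x)E(1+v(T))\ge g(x)$. Also

$$(1+t^2)\psi_\ell(t)=(1+\ell^2+2v)(1+v)e^{-v}\le C\ell^2,$$

because the expression is negative for $v<-1$. This proves the first part of (20).

The inequality $|T|\le\ell+v(T)/\ell$ gives $E|T|+1\le(\ell+1)E(1+v(T))$. Differentiating (19), we obtain, for $0\le\eta\le1/4$,

$$|g'(x+i\eta)|\le e^{\eta^2/2}g(x)(E|T|+1)\le e^{\eta^2/2}(\ell+1)\varphi(\ell)W.$$

As $g(x+iy)=0$, for $y\le\eta\le1/4$ this implies

$$|g(x+i\eta)|\le(\eta-y)e^{\eta-y}e^{y^2/2}(\ell+1)\varphi(\ell)W.$$

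Integration against $2\pi e^{-\omega\eta}\,d\eta$ gives the second part. ∎

We call a zero with $0<y_j<1/4$ *critical* if

$$u_j:=A(x_j)+\omega y_j<\tfrac32L^2+5\log L. \tag{21}$$

**Lemma 4.4** *The following hold as $\omega\to\infty$, uniformly in $P$ and $\mu$.*

1. *The non-critical zeros in one period satisfy $\sum|c_j|=o(\Lambda)$.*
2. *Each critical zero satisfies $\ell_j/L\to1$ and $|c_j|\le(\frac12+o(1))\Lambda W_j$.*
3. *For large $\omega$, critical zeros are simple and their real parts are at least $3L/2$ apart.*

*Proof.* 1. By (17) and (18), $|c_j|\le C\omega^{-1}m(x_j)e^{-u_j}$. Among the non-critical zeros above an interval $I$, choose one with the smallest value $u$ of $u_j$. Lemma 4.1, applied at its real part, shows that there are at most $Cu$ zeros above $I$. The non-critical ones therefore contribute at most $C\omega^{-1}ue^{-u}\int_Im$. Since $u\ge\frac32L^2+5\log L$, the sum over $I$ is $O(L^{-6}e^{-3L^2/2})=o(\Lambda)$.

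2. The first part of (20) gives $A(x)\ge\ell^2/2-2\log\ell-C$. Combining this with (16) and (21) yields

$$\tfrac12(\ell-L)^2\le2\log\ell+5\log L+C,$$

so that $\ell/L\to1$. Now use (16) in the second part of (20), together with $\omega=2L^3/\pi$.

3. We first identify the law of $T$ at a critical zero. By (16) and (21), $A(x)\le\ell^2/2+5\log L$, and hence

$$E\,\frac{e^{v(T)}}{1+T^2}=\frac{\varphi(\ell)m(x)}{g(x)}\le L^5.$$

For fixed $\epsilon,R>0$, it follows that

$$E\big[e^{R|T|/\ell};\ |T|\ge(1+\epsilon)\ell\big]\longrightarrow0. \tag{22}$$

Thus, along any sequence of critical zeros with $\omega\to\infty$, the laws of $T/\ell$ are tight, and every limit $U$ is supported in $[-1,1]$. Moreover $Ee^{i\pi U/2}=0$. The real part of this equation forces $U=\pm1$, and the imaginary part forces equal probabilities. Consequently $T/L$ converges in law to a symmetric sign. By (19) and (22),

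$$g(x+\zeta/L)/g(x)\longrightarrow\cosh\zeta\qquad\text{locally uniformly in }\zeta\in\mathbb C. \tag{23}$$

Suppose that assertion 3 fails along some sequence. There are then two critical zeros, counted with multiplicity, with real parts $x$ and $x'=x+\Delta$, where $0\le\Delta<3L/2$. Let $\sigma$ and $\sigma'$ be the probability measures proportional to $\varphi(t-x)\,d\mu(t)$ and $\varphi(t-x')\,d\mu(t)$. Set

$$J=(-\infty,\,x+0.6L],\qquad J'=[x+0.9L,\,\infty).$$

The limit law just found shows that $\sigma(J)$ and $\sigma(J')$ both tend to $1/2$. Since $x'-L\le x+L/2$, it also gives $\sigma'(J)\ge1/2-o(1)$. The density $d\sigma'/d\sigma$ is proportional to $e^{\Delta t}$, and so

$$1+o(1)\ge\frac{\sigma'(J')}{\sigma'(J)}\ge e^{0.3\Delta L}\,\frac{\sigma(J')}{\sigma(J)}.$$

Hence $\Delta L\to0$. In the variable $\zeta=L(z-x)$, both zeros then tend to $i\pi/2$. This is a simple zero of $\cosh\zeta$, so (23) contradicts Hurwitz's theorem. ∎

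We can now prove the main result of this section.

**Theorem 4.5** *For the Gaussian kernel, suppose that $\omega\to\infty$, $P/L\to\infty$ and $\log P=O(\omega)$. Then*

$$\mathcal E=(1+o(1))\,\sqrt2\,\pi^{5/2}\,L^{-5}e^{-3L^2/2},\qquad L=(\pi^2h/\delta)^{1/3}. \tag{24}$$

*The upper bound holds without the condition $P/L\to\infty$.*

*Proof.* Fix a real $t$, and consider the critical zeros in all periods. By Lemma 4.4, at most two of them have $|t-x_j|\le1.4L$, and these have $\psi_{\ell_j}(t-x_j)\le1$. The others satisfy $\psi_{\ell_j}(t-x_j)\le e^{-c(t-x_j)^2}$ and are separated by $3L/2$. Therefore

$$\sum_j\psi_{\ell_j}(t-x_j)\le2+o(1).$$

Integrating against $\mu$ over one period shows that the critical zeros in one period satisfy $\sum W_j\le2+o(1)$. Lemmas 4.2 and 4.4 now give, uniformly in $P$,

$$\Phi(\omega)\le(1+o(1))\Lambda(\omega)+Ce^{-\omega/4}\log P. \tag{25}$$

The last term is $o(\Lambda)$. Applying (25) at the frequencies $k\omega$ also gives $\sum_{k\ge2}\Phi(k\omega)=o(\Lambda(\omega))$. By Lemma 2.1, $\mathcal E=2\Phi(\omega)+o(\Lambda)$. The right side of (24) is $(2+o(1))\Lambda$, so the upper bound follows.

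For the lower bound, let $\ell$ be the multiple of $\delta$ nearest to $L$, and put $N=\lfloor P/2\ell\rfloor\to\infty$. Take the sample

$$X_k=(2k-1)\ell,\qquad k=1,\dots,N.$$

Each midpoint $x=2k\ell$, $1\le k<N$, is a grid point. It has two observations at distance $\ell$, and all others are at distance at least $3\ell$. Hence, for $|\zeta|\le1$,

$$g(x+\zeta)=\frac2N\varphi(\ell)e^{-\zeta^2/2}\big(\cosh\ell\zeta+O(e^{-3L^2})\big).$$

By Rouché's theorem, $g$ has a zero $z_k=x+i\pi/2\ell+O(e^{-3L^2})$, at which

$$g'(z_k)=(1+o(1))\,\frac{2i\ell\varphi(\ell)}N.$$

On the cut above this zero, $g''=O(L^2\varphi(\ell)/N)$. Taylor expansion in (18), with $e^{i\omega x}=1$ and $L/\omega\to0$, gives

$$c_k=(1+o(1))\,\frac{4\pi\ell\varphi(\ell)}{N\omega^2}\,e^{-L^3/\ell}=(1+o(1))\frac\Lambda N, \tag{26}$$

uniformly in $k$. The last step uses (16) and $\ell-L\to0$.

For this sample $m\le C/N$ everywhere, so these $N-1$ zeros have $u_k\le\frac32L^2+C$ and are critical. By the separation in Lemma 4.4, any other critical zero lies above the interval between the last midpoint and the next periodic copy of the first. This interval has length less than $6\ell$, so there are only boundedly many such zeros. Each has $W\le C/N$, and they contribute $O(\Lambda/N)$ in total. Thus $F(\omega)=(1+o(1))\Lambda$, which completes the proof. ∎

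## 5 Application to Projection Pursuit

In projection pursuit the observations $X_i=\boldsymbol\alpha^T\boldsymbol U_i/|\boldsymbol\alpha|$ move with the direction $\boldsymbol\alpha$, and the optimizer needs derivatives of $S$. Applying the trapezoidal rule to the differentiated integrand gives the corresponding derivative of $S_M$. The relevant errors are therefore the derivatives of $D=S_M-S$, regarded as a function of $X=(X_1,\dots,X_N)$.

**Corollary 5.1** *For the kernel (3), any sample $X$, any real vector $Z$ with $\max_i|Z_i|\le1$, and any $n\ge0$,*

$$\Big|\frac{d^n}{dt^n}D(X+tZ)\Big|_{t=0}\le C\,n!\,P\,\omega^{n+1}(\log\omega)\,e^{-\omega}. \tag{27}$$

*Proof.* Allow complex $t$ with $|t|\le1/\omega$, and let $|\operatorname{Im}z|\le1-2/\omega$. Each $z-X_i-tZ_i$ then has imaginary part at most $1-1/\omega$ in modulus. As in (9), $\operatorname{Re}g>0$ and $|g|\le\omega$. Thus $f$ is analytic in $(z,t)$, and $|f|\le C\omega\log\omega$. Shifting the contour gives

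$$|F(\pm k\omega)|\le CP\omega(\log\omega)\,e^{-k(\omega-2)}.$$

Summing over $k\ge1$ bounds $D$ on the disc $|t|\le1/\omega$, and Cauchy's estimate gives (27). ∎

By the chain rule, the gradient and Hessian in $\boldsymbol\alpha$ converge with the same exponent as the index itself.

For projections onto a fixed number $d$ of dimensions, let $\mathcal E_d$ be the worst-case error of the product trapezoidal rule with $M^d$ points on $(\mathbb R/P\mathbb Z)^d$.

**Corollary 5.2** *For the product of $d$ kernels (3), $\mathcal E_d\le C_d\log(P\omega^2)e^{-\omega}$. For any even probability density on $\mathbb R^d$ with continuous periodization and unit coordinate variances, $\mathcal E_d$ is at least the right side of (10). For the standard Gaussian kernel, under the hypotheses of Theorem 4.5, $\mathcal E_d=(d+o(1))\mathcal E$.*

*Proof.* For the lower bound, use the measure of Lemma 3.2 in the first coordinate and the uniform measure in the others. Formula (11) with $n=M$ is unchanged, and translation in the first coordinate gives the claim.

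For the two product kernels, let

$$\kappa=\sup_t\Big|\delta\sum_{k=0}^{M-1}K_P(k\delta-t)-1\Big|\le2\sum_{k\ge1}\widetilde K(k\omega).$$

Replace integration by summation one coordinate at a time. At step $j$, write $g(x)=w(x')g_{x'}(x_j)$, where $x'$ denotes the other coordinates, $w\le1$ is their marginal density, and $g_{x'}$ is a univariate estimate of the form in Section 2. The error in the variable $x_j$ is at most $w\mathcal E-\kappa w\log w$.

The sums and integrals in $x'$ form a positive functional of total mass $P^{d-1}$. Its value $V$ on $w$ is at most $(1+\kappa)^{d-1}$. By Jensen's inequality, its value on $-w\log w$ is at most $V\log(P^{d-1}/V)\le V(d-1)\log P+1$. Hence

$$\mathcal E_d\le d(1+\kappa)^{d-1}(\mathcal E+\kappa d\log P).$$

Both upper bounds follow, since $\kappa=O(e^{-\omega})$ for (3) and $\kappa=O(e^{-\omega^2/2})$ for the Gaussian kernel. Finally, for the $d$-fold product of a univariate measure, the entropy is $dS$ and its discretization is $dS_M(1+O_d(\kappa))$. This gives $\mathcal E_d\ge d\mathcal E-O_d(\kappa\log P)$, and completes the Gaussian case. ∎

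Table 1 indicates the sizes involved. The two expressions are comparable at about four grid points per bandwidth, and separate quickly on finer grids. The statistical cost of changing the kernel is moderate: $\int K^2$ equals $1/\pi$ for (3), about 13% more than the Gaussian value $1/(2\sqrt\pi)$.

| $h/\delta$ | Gaussian, leading term of (24) | Hyperbolic secant, bound (12) with $P=64$ |
|---|---|---|
| 4 | $1.5\times10^{-9}$ | $1.4\times10^{-9}$ |
| 8 | $1.7\times10^{-14}$ | $2.0\times10^{-20}$ |
| 16 | $5.0\times10^{-22}$ | $3.2\times10^{-42}$ |

Table 1: Values of the error formulas. These are not simulation results.

## 6 Summary Remarks

The worst-case geometric rate of the entropy quadrature is determined by the largest hyperbolic secant factor of the kernel. Among the kernels (2), this makes the hyperbolic secant uniquely optimal in the sense of (14). Its Fourier transform is explicit, so it can be used directly in an FFT-based algorithm. The Gaussian kernel has no such factor. Under the hypotheses of Theorem 4.5, its asymptotically worst samples include equally spaced points about $2h(\pi^2h/\delta)^{1/3}$ apart.

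We have treated exact grid values only. Interpolation and spectral truncation errors must be controlled separately, and low-order binning will usually dominate the errors studied here. The upper bounds apply to whitened samples, but the lower bounds use unrestricted samples, and we have not determined the sharp results under a variance constraint. The joint choice of a multivariate kernel and a non-cubic lattice also remains open.
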